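# Can Less Noise Make Data Less Reliable?

Claude

*Autonomous unpublished manuscript*

## I Introduction

A reference data set is collected and processed before anyone knows which questions will be asked of it. Wang et al. [1] propose to make these decisions by minimizing the mean normalized rank (MNR). This is the probability that a measurement lies closer to a measurement of another subject than to its own replicate. One minus MNR is their reliability, later renamed discriminability [2].

The proposal is justified in the model $O_{ij}=X_i+Z_{ij}/\lambda$. High reliability is shown to give a lower bound on $\lambda$, and a larger $\lambda$ gives a smaller bound on the Bayes error. This leaves the simplest design decision unexamined. Suppose two instruments are identical, except that one has its noise scaled down. Does reliability prefer the quieter one? If not, how wrong can it be?

The earlier answers that we know concern Gaussian noise. Z. Wang et al. [3] show that reliability is an increasing function of the intraclass correlation in the univariate Gaussian model, and give approximate relations in the multivariate model. The closest work is by Bleakley and Ramdas [4], who study the nearest neighbor rule with one example per class. They show that it beats chance for two Gaussians with a common covariance. They also give two laws on the line, not translates of each other, for which its accuracy is $0.49173$. Classification below chance was studied earlier under the name anti-learning [5].

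We answer the question for arbitrary signal and noise distributions. On the line, less noise never hurts. For general norms it can hurt, and we determine exactly which sequences of values MNR can approach as the noise is turned down. In particular, an MNR of $r\le 1/4$ can rise to $\sqrt r$ and no further. The largest possible MNR is $3/4$, although pure noise scores $1/2$. Among the $\ell_p$ distances, the Euclidean distance alone does better: there MNR can at most double, and its sharp ceiling is $2/3$.

Section II states the results, Section III discusses them, and Appendix A contains the proofs.

## II Results

### II.A Problem Statement

Let the true values $X_i$ be i.i.d., let the errors $Z_{ij}$ be i.i.d., and let the two families be independent. They take values in $\mathbb R^d$ with a norm $\|\cdot\|$. No moments are assumed. Ranks do not depend on scale, so we write the observations as $\lambda X_i+Z_{ij}$. The case $\lambda=0$ is pure noise.

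As recommended in [1], a tie counts one half. Let $H(a,b)$ equal $1$, $1/2$ or $0$ according as $a<b$, $a=b$ or $a>b$. Put $\Delta=X_1-X_2$, and let $Z_1,Z_2,Z_3$ be independent errors. The population MNR is

$$R(\lambda)=\mathbb E\,H\big(\|Z_1-Z_3+\lambda\Delta\|,\ \|Z_1-Z_2\|\big).$$

By symmetry, $R(0)=1/2$. The sample MNR converges to $R(\lambda)$ [1, Lemma 2], so the effects below persist however many subjects are measured.

A *profile* is a vector $r=(R(\lambda_0),\dots,R(\lambda_m))$ with $0=\lambda_0<\dots<\lambda_m$. Its total deterioration after stage $j$ is

$$V_j=\sum_{i>j}(r_i-r_{i-1})_+ .$$

Reliability never prefers a noisier instrument exactly when $V_0=0$ for every profile. In a *limit of profiles*, the dimension, the distributions and the $\lambda_j$ may all vary.

It is convenient to group the comparisons in fours. For vectors $e,f,v$, define the error count

$$n_v(e,f)=\sum_{\pm}\Big[H(\|f\pm v\|,\|e\|)+H(\|e\pm v\|,\|f\|)\Big].$$

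It is symmetric in $e,f$ and ignores their signs. We can therefore attach it to a corner of a triangle with sides $e$ and $f$.

**Lemma 1.** *Let $R_v=\frac14\mathbb E\,n_v(Z_1-Z_2,Z_1-Z_3)$. Then $R(\lambda)=\mathbb E\,R_{\lambda\Delta}$.*

The quantity $R_v$ is also the error of the rule in [4] when the two classes have the laws of $Z$ and $Z+v$.

### II.B Reliability on the Real Line

**Theorem 1.** *If $d=1$, then $R$ is nonincreasing. If $X$ also has no atoms, then for $\lambda>0$,*

$$R(\lambda)=\tfrac12\,\mathbb P\big(|Z_1-Z_2|+|Z_1-Z_3|>\lambda|\Delta|\big).$$

The monotonicity found in [3] thus holds for skewed, multimodal and heavy-tailed noise. The proof also gives $R_v<1/2$ for every $v\ne0$. This extends the univariate equal-variance theorem of [4] to every location family.

### II.C Reliability under an Arbitrary Norm

Define

$$\psi(r)=\begin{cases}\sqrt r-r,&0\le r\le1/4,\\ 1/4,&1/4\le r\le1.\end{cases}$$

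The following is our main result.

**Theorem 2.** *(a) Under any norm, every profile satisfies*

$$r_0=\tfrac12,\qquad V_j\le\psi(r_j)\quad(0\le j\le m).\tag{1}$$

*(b) Every $r\in[0,1]^{m+1}$ satisfying (1) is a limit of profiles for the $\ell_1$ distance, and also for the $\ell_\infty$ distance.*

Condition (1) is therefore the only restriction that additive noise places on these sequences. For $\lambda<\lambda'$ it gives the sharp bounds

$$R(\lambda')\le\min\{R(\lambda)+\tfrac14,\ \tfrac34\},\qquad R(\lambda')\le\sqrt{R(\lambda)}\quad\text{if }R(\lambda)\le\tfrac14 .$$

For a sense of scale, the best data set in [1, Table 1] has MNR $0.0151$. Its square root, about $0.123$, is worse than the MNR of four of the five HCP data sets in that table.

The failures do not depend on the unit ball having corners.

**Theorem 3.** *Let $1<p<\infty$ and $p\neq2$. Then $(\frac12,\frac34)$ is a limit of profiles for the $\ell_p$ distance. So is $(\frac12,\frac1{4\kappa^2},\frac1{2\kappa})$, for every integer $\kappa\ge1$.*

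### II.D Reliability and Euclidean Distance

At $p=2$, the square root is replaced by a linear bound.

**Theorem 4.** *For the Euclidean distance, every profile satisfies $V_j\le r_j$. Hence $R(\lambda')\le2R(\lambda)$ whenever $\lambda<\lambda'$. Conversely, $(\frac12,r,\frac32r)$ is a limit of Euclidean profiles for every $0<r\le1/3$.*

The ceiling is also lower. Let $M_d$ be the supremum of MNR over all additive models in Euclidean $\mathbb R^d$.

**Theorem 5.** *We have $M_1=1/2$, and $M_d\ge0.512$ for all $d\ge2$. For every $d$,*

$$\frac23-\frac1{2d}\ \le\ M_d\ \le\ \frac23-\frac1{500d}.$$

Informative data can thus lose to pure noise already in the plane. The noise that gives the bound $2/3-1/(2d)$ is bounded, symmetric and has nearly isotropic covariance. It is a spike of random sign in one random coordinate.

In that example, and in those for Theorems 2 and 3, the noise takes finitely many values and the signal moves over a segment shorter than their separation. A single observation then determines $X_i$. Every phenotype can be predicted as accurately as from the true value itself. Yet whenever MNR exceeds $1/2$, the criterion prefers a pipeline that outputs pure noise.

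| Distance | Supremum of MNR | Worst MNR after reducing the noise, from MNR $r\le1/4$ |
|---|---|---|
| Real line | $1/2$ | $r$ |
| Euclidean | $2/3$ | between $3r/2$ and $2r$ |
| $\ell_p$, $1<p<\infty$, $p\ne2$ | $3/4$ | at most $\sqrt r$, sharp at $r=1/(4\kappa^2)$ |
| $\ell_1$ or $\ell_\infty$ | $3/4$ | $\sqrt r$ |

Table 1: Worst cases under additive noise, in the sense of limits of profiles.

## III Discussion

**Summary**

Even under additive noise, reliability need not increase with the signal-to-noise ratio. Condition (1) describes exactly how far it can fail over all norms. The failure is absent on the line and is milder for Euclidean distance than for any other $\ell_p$ distance.

**Recommendations**

- If nothing else dictates the choice of an $\ell_p$ distance, use $p=2$.
- Do not take an MNR at or above $1/2$ as proof that the data carry no information about the subjects.
- Treat a Euclidean MNR significantly above $2/3$ as evidence against the additive model, whatever the noise distribution.

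**Next Steps**

We have not determined the best factor in Theorem 4, which lies between $3/2$ and $2$, or the coefficient of $1/d$ in Theorem 5. Our extremal examples use widely separated scales and do not show that the effect is common in real data. We also do not know whether $R$ is monotone for Gaussian noise with arbitrary covariance.

## A Proof of Lemmas and Theorems

Throughout, $T,T'$ are independent and uniform on $[0,1]$, and $\tau=T-T'$. If $X=Tw$ for a fixed vector $w$, then $\Delta=\tau w$. Note that $\mathbb P(|\tau|\le c)\le2c$.

**Proof of Lemma 1.** The vector $\Delta$ is symmetric and independent of the errors, and $Z_2,Z_3$ are exchangeable. So each of the four terms of $n_{\lambda\Delta}$ has expectation $R(\lambda)$. □

**Proof of Theorem 1.** It suffices to compute $n_t(e,f)$ for $0\le e\le f$ and $t\ge0$. At $t=0$ it equals $2$.

Suppose $0<t<e+f$. Then $H(f+t,e)=0$ and $H(|e-t|,f)=1$. Since $t-f<e$,

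$$H(|f-t|,e)=H(f-t,e)=1-H(e+t,f).$$

Thus $n_t=2$. If $t>e+f$, all four terms vanish. If $t=e+f>0$, their sum is at most $3/2$.

Hence $n_t$ is nonincreasing in $t$. Lemma 1 gives both claims, because the boundary cases have probability zero when $X$ has no atoms. Finally, three i.i.d. errors lie in a common interval of any prescribed positive length with positive probability. This gives $R_v<1/2$ for $v\neq0$. □

**Proof of Theorem 2(a).** Define

$$F(x)=\mathbb E\big[H(x,\|Z_1-Z_2\|)\mid Z_1\big],\qquad g(t)=\|Z_1-Z_3+t\Delta\|,\qquad W=F(g(0)).$$

The function $F$ is nonincreasing with values in $[0,1]$, the function $g$ is convex, and

$$R(\lambda)=\tfrac12\,\mathbb E\big[F(g(\lambda))+F(g(-\lambda))\big].$$

Call the functions $\lambda\mapsto g(\pm\lambda)$ on $[0,\infty)$ the two *arms*. Let $A$ be the event that some arm fails to be nondecreasing on $[\lambda_j,\infty)$, and put $s=\mathbb P(A)$.

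By convexity, such an arm has negative slope at $0$, so there is at most one. It decreases on $[0,\lambda_j]$, so its value of $F$ at $\lambda_j$ is at least $W$. Along this arm $F$ is first nondecreasing and then nonincreasing. Its total rise after $\lambda_j$ is therefore at most $1-W$. Along any other arm, $F$ does not rise after $\lambda_j$. Consequently

$$r_j\ge\tfrac12\,\mathbb E[W1_A],\qquad V_j\le\tfrac12\,\mathbb E[(1-W)1_A].$$

Let $A'$ be the event $A$ with $Z_2$ in place of $Z_3$. Given $(Z_1,\Delta)$, these two events are independent and equally likely. By exchangeability and Jensen's inequality,

$$\mathbb E[W1_A]\ge\mathbb E\big[H(\|Z_1-Z_3\|,\|Z_1-Z_2\|)1_{A\cap A'}\big]=\tfrac12\mathbb P(A\cap A')\ge\tfrac12s^2 .$$

It follows that $s\le\min\{1,2\sqrt{r_j}\}$ and $V_j\le s/2-s^2/4$. The last expression increases on $[0,1]$, which proves (1). □

The constructions use the standard fact that nearly equal distances can be prescribed freely in $\ell_p$. The proof uses cut metrics, as in [6].

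**Lemma 2.** *Let $1\le p<\infty$, and let $b_{ij}=b_{ji}$ be real numbers for distinct $i,j\le N$. For every sufficiently large $C$ there are points $y_1,\dots,y_N$ with $\|y_i-y_j\|_p^p=C+b_{ij}$.*

*Proof.* Take $B\ge\max|b_{ij}|$. Put $\alpha_{ij}=(B-b_{ij})/2$ and $\beta_i=NB-\sum_{j\ne i}\alpha_{ij}$. All these numbers are nonnegative. For each pair $\{i,j\}$, use a coordinate equal to $\alpha_{ij}^{1/p}$ at $y_i$ and $y_j$ and to zero at the other points. For each $i$, use a coordinate equal to $\beta_i^{1/p}$ at $y_i$ and to zero at the other points. Then

$$\|y_i-y_j\|_p^p=2NB-2\alpha_{ij}=(2N-1)B+b_{ij}.\qquad\square$$

**Proof of Theorem 2(b).** We make a schedule for the arms, encode it in convex functions, and then realize these functions as distances.

*Step 1: the schedule.* Consider abstract arms $(u,+)$ and $(u,-)$ for $u\in(0,1]$, each family with weight $du/2$. An arm is either *at rest*, with error $1-u$, or *high*, with error $0$, or *low*, with error $1$. At stage $0$ all arms are at rest, and the total error is $1/2$.

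Put $u_j=\sqrt{1-4V_j}$. By (1), these numbers are well defined and nondecreasing, and

$$r_j\ge(1-u_j)^2/4.\tag{2}$$

The *reserve* at stage $j$ consists of the arms $(u,-)$ with $u>u_j$. We keep it at rest, and reach total error $r_j$ at stage $j$ as follows.

- If $r_j>r_{j-1}$, make the arms $(u,-)$ with $u_{j-1}<u\le u_j$ low. They were at rest, so the error rises by $(u_j^2-u_{j-1}^2)/4=r_j-r_{j-1}$.
- If $r_j\le r_{j-1}$, then $u_j=u_{j-1}$. Make high all arms outside the reserve with $u\le\theta$. As $\theta$ goes from $0$ to $1$, the error falls continuously from $r_{j-1}$ to $(1-u_j)^2/4$. By (2), some $\theta$ gives $r_j$.

At each stage the states are step functions of $u$. A plus arm is never low, a high arm stays high, and no arm returns to rest.

*Step 2: convex functions.* Fix $K\ge2$ and an integer $N$. For $1\le j\le m$, put $\lambda_j=K^{3j}$ and $c_j=K^{3j-2}$. Set $c_\infty=\infty$. If $|\tau|\ge1/K$, then

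$$\lambda_i|\tau|\le c_j/K\quad(i<j),\qquad \lambda_i|\tau|\ge Kc_j\quad(i\ge j).\tag{3}$$

Fix $k\in\{1,\dots,N\}$. Let $a$ be the first stage at which $(k/N,+)$ is high. Let $b$ and $b'$ be the first stages at which $(k/N,-)$ is low and high, respectively. A stage that never occurs is $\infty$. Define the convex function

$$g_k(t)=B^k(1+t/c_b)+L(t-c_a)_++L(-t-c_{b'})_+ ,$$

where $B>1+K^{3m}$ and $L$ is sufficiently large. Then $g_k(0)=B^k$. By (3), for $|\tau|\ge1/K$ the value $g_k(\pm\lambda_j|\tau|)$ depends on the state of $(k/N,\pm)$ at stage $j$ as follows:

- it lies in $(B^{k-1},B^{k+1})$ if the arm is at rest;
- it is negative if the arm is low;
- it exceeds $B^N$ if the arm is high.

Compare this value with $g_I(0)$, where $I$ is uniform on $\{1,\dots,N\}$. The mean of $H$ is within $1/N$ of the error assigned to the arm. Hence, for independent uniform $I$ and $J$,

$$\big|\mathbb E\,H(g_J(\lambda_j\tau),g_I(0))-r_j\big|\le2/K+O(1/N),\tag{4}$$

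where the implied constant depends only on the schedule.

*Step 3: distances.* Let $k(i,j)\in\{1,\dots,N\}$ be congruent to $i+j$ modulo $N$. We construct $z_1,\dots,z_N$, a vector $w$ and a constant $C$ such that

$$\|z_i-z_j+tw\|=C+g_{k(i,j)}(t)\qquad(i<j,\ |t|\le\lambda_m).\tag{5}$$

For $\ell_\infty$, write $g_{k(i,j)}$ as a maximum of finitely many functions $\alpha+\beta t$. For each pair $i<j$ and each such function, use a coordinate in which $z_i=C/2+\alpha$, $z_j=-C/2$, the other points are $0$, and $w=\beta$. For large $C$, the norm in (5) is attained on a coordinate belonging to the pair $(i,j)$. This gives (5).

For $\ell_1$, write $g_{k(i,j)}$ on $[-\lambda_m,\lambda_m]$ as a constant plus finitely many terms $2(\alpha+\beta t)_+$. For each pair and each term, choose $S>|\alpha|+|\beta|\lambda_m$ and use two coordinates, with

$$z_i=(\alpha,-S),\quad z_j=(0,0),\quad z_l=(l+1)(S,S)\ \ (l\ne i,j),\quad w=(\beta,-\beta).$$

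For the pair $(i,j)$, these coordinates contribute

$$|\alpha+\beta t|+S+\beta t=2(\alpha+\beta t)_++S-\alpha .$$

For any other pair, the two coordinate differences have the same sign and have modulus at least $S$, so the dependence on $t$ cancels. Thus (5) holds up to a constant for each pair. Lemma 2 corrects these constants, using further coordinates in which $w=0$.

Now let $Z$ be uniform on the $z_i$, and let $X=Tw$. If $I_1,I_2,I_3$ are the indices of three errors, then $k(I_1,I_2)$ and $k(I_1,I_3)$ are independent and uniform. The event $I_1\in\{I_2,I_3\}$ has probability at most $2/N$. By (5) and the symmetry of $\tau$, the expectation in (4) is within $2/N$ of $R(\lambda_j)$. Let $K,N\to\infty$. □

**Proof of Theorem 3.** We first show that the derivatives of $\|z_i-z_j+tw\|_p^p$ at $t=0$ can be prescribed separately for all pairs $i<j$.

For a pair $(i,j)$, use three coordinates with

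$$z_i=(1,1,0),\qquad z_j=(-1,0,-1),\qquad w=(\beta,-\beta,-\beta),$$

and with all other points at the origin. Let $\phi(x)=p\,\mathrm{sgn}(x)|x|^{p-1}$. These coordinates contribute

$$\beta(\phi(2)-2\phi(1))=\beta p(2^{p-1}-2)$$

to the derivative for $(i,j)$, and zero for every other pair. Since $p\ne2$, any value can be obtained.

Append coordinates from Lemma 2, in which $w=0$. For any affine functions $g_{ij}$, we obtain points depending on $\varepsilon$ such that, for each fixed $t$ and as $\varepsilon\downarrow0$,

$$\|z_i-z_j+\varepsilon tw\|_p^p=C+\varepsilon g_{ij}(t)+o(\varepsilon).\tag{6}$$

Take $Z$ uniform on these points and $X=\varepsilon Tw$. Fix $K\ge2$, $B>1+K^3$ and $\lambda_1=K^3$. Below we ignore the events $|\tau|<1/K$ and $Z_1\in\{Z_2,Z_3\}$, of total probability at most $2/K+2/N$. We let $\varepsilon\to0$ first, and then $K,N\to\infty$.

*The first profile.* Use $N$ points, and $g_{ij}(t)=B^{k}(1+t/K)$ with $k=k(i,j)$ as above. At $\lambda_1$, the minus arm is negative and always gives an error. The plus arm lies in $(B^k,B^{k+1})$ and gives an error with probability tending to $1/2$. So $R(\lambda_1)\to3/4$.

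*The second profile.* Use $\kappa$ clusters of $N$ points each. Within a cluster put $g_{ij}(t)=-B^{k(i,j)}(1+t/K)$. Between clusters put $g=-B^{N+1}$.

Before applying Lemma 2, append some pairs of identical coordinates, on each of which the signal vector $\varepsilon w$ is extended by $(\eta,-\eta)$, where $\eta=\varepsilon^{2/(p+2)}$. Suppose two points differ by $x$ in such a pair of coordinates. The signal then increases the $p$th power of their distance by

$$|x+\eta t|^p+|x-\eta t|^p-2|x|^p .$$

For fixed $t\ne0$, this is positive. Its order is $\eta^p$ if $x=0$ and $\eta^2$ otherwise. Note that $\varepsilon$ is the geometric mean of $\eta^p$ and $\eta^2$.

- If $p>2$, use one pair of coordinates, equal to the cluster number.
- If $p<2$, use one pair of coordinates for every two points in different clusters. In it those two points coincide, and no other two do.

In both cases (6) remains valid within clusters. Between clusters it is valid at $t=0$, while for $t\ne0$ the increase divided by $\varepsilon$ tends to infinity. So in the limit an error requires $Z_1$ and $Z_3$ to share a cluster.

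At $\lambda_1$, the minus arm is positive and gives no error. The plus arm lies in $(-B^{k+1},-B^k)$. It gives an error only if $Z_2$ is in the same cluster too, and then with probability tending to $1/2$. Hence $R(\lambda_1)\to1/(4\kappa^2)$.

At $\lambda_2=K^2B^N$, the minus arm is still positive. The plus arm is below $-B^{N+1}$ and always gives an error. Hence $R(\lambda_2)\to1/(2\kappa)$. □

From here on, $|\cdot|$ is the Euclidean norm.

**Lemma 3.** *Replace $Z$ by $Z+\varepsilon G$, where $G$ is an independent standard Gaussian vector. As $\varepsilon\to0$, the resulting Euclidean MNR converges to $R(\lambda)$.*

*Proof.* Condition on $e=Z_1-Z_2$ and $f=Z_1-Z_3+\lambda\Delta$. Consider

$$|f+\varepsilon(G_1-G_3)|^2-|e+\varepsilon(G_1-G_2)|^2 .$$

If $|e|\ne|f|$, its sign converges. If $|e|=|f|>0$, dividing by $\varepsilon$ gives a nondegenerate centered Gaussian limit. If $e=f=0$, its law is symmetric. In each case the conditional mean of $H$ tends to $H(|f|,|e|)$. Apply dominated convergence. □

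For upper bounds we may therefore assume that $Z$ has a density, so that ties have probability zero. Label the sides of a corner so that $|e|<|f|$, and write

$$\delta=|f|^2-|e|^2,\qquad x_e=2|\langle e,v\rangle|,\qquad x_f=2|\langle f,v\rangle|,\qquad q=|v|^2 .$$

Expanding the squares gives, in the absence of ties,

$$n_{\lambda v}(e,f)=1\{\delta<\lambda x_f-\lambda^2q\}+1\{\delta>\lambda^2q+\lambda x_e\}+1\{\delta>\lambda^2q-\lambda x_e\}.\tag{7}$$

**Proof of Theorem 4, upper bound.** As functions of $\lambda\ge0$, the last two terms of (7) are nonincreasing, and the first is the indicator of an interval. So the total rise after $\lambda_j$ is at most $1$. A rise requires the first term to be $0$ at $\lambda_j$ and $1$ later.

In that case the concave function $\lambda x_f-\lambda^2q$ has positive derivative at $\lambda_j$, that is, $x_f>2\lambda_jq$. Therefore

$$\delta\ge\lambda_jx_f-\lambda_j^2q\ge\lambda_j^2q ,$$

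and the third term equals $1$ at $\lambda_j$ almost surely. The total rise after $\lambda_j$ is thus at most $n_{\lambda_jv}(e,f)$. Take $v=\Delta$ and average to get $V_j\le r_j$. □

**Proof of Theorem 5, upper bound.** Theorem 1 gives $M_1=1/2$. Let $d\ge2$. By Lemma 1 it suffices to bound $R_v$. Since $R_0=1/2$, we may rescale so that $|v|=1$.

Call a corner *bad* if its count is $3$. By (7), this means

$$x_e+1<\delta<x_f-1 .\tag{8}$$

Every other corner has count at most $2$.

A triangle cannot have three bad corners. If it did, and its sides satisfied $|e|<|f|<|g|$, then

$$x_e+x_f<(|f|^2-|e|^2)+(|g|^2-|f|^2)=|g|^2-|e|^2<x_g .$$

This is impossible, because $g=\pm e\pm f$.

Call a triangle *full* if it has two bad corners. For the triangle $Z_1Z_2Z_3$, let $\rho$ be the probability that it is not full, and let $\rho_0$ be the probability that it has no bad corner. The sum of its three counts has mean $12R_v$, so

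$$R_v\le\frac23-\frac{\rho}{12},\qquad R_v\le\frac23-\frac{\rho_0}{6}.\tag{9}$$

Let $\xi_-$ and $\xi_+$ be quantiles of $\xi=\langle Z,v\rangle$ of orders $1/5$ and $4/5$.

*Case 1: $\xi_+-\xi_-\le6$.* Split $[\xi_-,\xi_+]$ into six intervals of length at most $1$. By convexity, three independent values of $\xi$ lie in a common one with probability at least $6/1000$. Every side then has $x_f\le2$, so (8) fails at every corner. By (9),

$$R_v\le\frac23-\frac1{1000}\le\frac23-\frac1{500d}.$$

*Case 2: $\xi_+-\xi_->6$.* Draw $P,P'$ from the law of $Z$ given $\xi\ge\xi_+$, and $Q,Q'$ from its law given $\xi\le\xi_-$, all independently. The vectors $U=P-Q$ and $U'=P'-Q'$ are i.i.d., and their components $y,y'$ along $v$ exceed $6$. We have the identity

$$2\langle U,U'\rangle=\big(|P-Q'|^2-|P-P'|^2\big)+\big(|Q-P'|^2-|Q-Q'|^2\big).\tag{10}$$

Let $h$ be the width of a triangle in direction $v$. By (8), the squared sides at a bad corner differ by less than $2h$. In a full triangle, any two squared sides therefore differ by less than $4h$.

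The widths of $PP'Q'$ and $P'QQ'$ sum to $y'$ plus the width of the set of all four points. The latter is at most $y+y'$. If both triangles are full, (10) gives

$$\langle U,U'\rangle<2y+4y'\le yy' .$$

The projections of $U$ and $U'$ onto $v^\perp$ then have negative inner product.

We bound the probability of this event by Katona's method [7]. It is classical that $\mathbb R^{d-1}$ contains no $d+1$ vectors with pairwise negative inner products. Turán's theorem [8] states that a graph on $n$ vertices with no clique of size $d+1$ has at most $(1-1/d)n^2/2$ edges. Apply it to $n$ independent copies of the projection, joining two when their inner product is negative. Taking expectations and letting $n\to\infty$ shows that the event has probability at most $1-1/d$.

So the probabilities that $PP'Q'$ and $P'QQ'$ are not full sum to at least $1/d$. The triangle $Z_1Z_2Z_3$ has two upper vertices and one lower vertex with probability $3/125$, and likewise for the reverse pattern. Hence $\rho\ge3/(125d)$, and (9) completes the proof. □

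**Proof of Theorems 4 and 5, constructions.** Fix $K>4$. The noise and a vector $v=O(\varepsilon)$ will depend on $\varepsilon$, and $X=Tv$. We let $\varepsilon\to0$ first and then $K\to\infty$, so we may assume $4/K<|\tau|\le1$.

Say that a side $e$ has *level* $j$ if

$$|e|^2=C+\varepsilon s_e,\qquad 2|\langle e,v\rangle|=\varepsilon t_e+o(\varepsilon),$$

where $K^{2j}\le s_e\le2K^{2j}$ and $K^{2j+1}/2\le t_e\le2K^{2j+1}$. The constant $C$ is common to all levels. Since $|v|^2=O(\varepsilon^2)$, the following rules hold for $n=n_{\tau v}(e,f)$ when $\varepsilon$ is small.

1. If $e$ and $f$ have levels $j<k$, then $n=3$. This follows from (7) and
$$|\tau|t_e\le2K^{2j+1}<K^{2k}/2\le s_f-s_e\le2K^{2k}<|\tau|t_f.\tag{11}$$
2. If they have the same level $j$, then $n=2$. Indeed, $|s_e-s_f|\le K^{2j}<|\tau|\min(t_e,t_f)$, so exactly the two comparisons with the shortening sign are errors.
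3. If their lengths have different limits, then $n=2$.
4. If $e=f=0$, then $n=0$.

*General $d$.* Let $\mathbf b_1,\dots,\mathbf b_d$ be the standard basis. With $J$ uniform on $\{1,\dots,d\}$ and an independent fair sign, put

$$Z=\pm\sqrt{1+\varepsilon K^{2J}}\;\mathbf b_J,\qquad v=\frac\varepsilon2\sum_{j=1}^dK^{2j+1}\mathbf b_j .$$

A side joining axes $i<j$ has level $j$, with $C=2$. A side within one axis is zero or has length tending to $2$. If both sides of a corner have length tending to $2$, they are equal, and $n=2$ as in rule 2.

Thus $n=3$ exactly when $J_1,J_2,J_3$ are distinct and $J_1$ is not the largest. This has probability $2(d-1)(d-2)/(3d^2)$. Also, $n=0$ when all three errors coincide, which has probability $1/(4d^2)$. Otherwise $n=2$. By Lemma 1,

$$R(1)\to\frac12+\frac{(d-1)(d-2)}{6d^2}-\frac1{8d^2}=\frac23-\frac1{2d}+\frac5{24d^2}.$$

*The plane.* Let $Z=0$ with probability $1/5$. Otherwise choose $j\in\{1,2\}$ uniformly, and choose $\theta\in[0,\pi/2]$ so that $\cos\theta$ is uniform on $[K^{2j-4}/2,K^{2j-4}]$. Put

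$$Z=\sqrt{1+\varepsilon K^{2j}}\,(\cos\theta,\sin\theta),\qquad v=(\varepsilon K^5/2,\,0).$$

The side from the origin to this point has level $j$, with $C=1$.

Rule 1 applies when $Z_1=0$ and the other two errors are nonzero with different $j$. This has probability $8/125$. Rule 4 applies with probability $1/125$. In every other case rule 2 or rule 3 applies almost surely, because $\theta$ has a continuous law. By dominated convergence,

$$R(1)\to\frac12+\frac{8-2}{500}=0.512 .$$

Since $M_d$ is nondecreasing in $d$, Theorem 5 is proved.

*The factor $3/2$.* In the construction for general $d$, use radii $\sqrt{1-\varepsilon K^{2J}}$ instead. The side of higher level is now the shorter one, so (7) and (11) give $n=1$ in rule 1. The other rules are unchanged. Hence $R(1)$ approaches $1/3$ as $d\to\infty$.

At $\lambda=K^{2d}$, every $\lambda|\tau|t_e$ exceeds every $|s_e-s_f|$. The argument of rule 2 then applies to all pairs of levels, and $R(\lambda)$ approaches $1/2$. So $(\frac12,\frac13,\frac12)$ is a limit of profiles.

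Finally, append a coordinate with no noise, in which the true value is an independent variable $Y$ with finitely many values and $\mathbb P(Y_1=Y_2)=3r$. The noise is bounded, so if these values are far enough apart, no error occurs at either positive stage when $Y_1\ne Y_2$. Both values of $R$ are multiplied by $3r$. This gives $(\frac12,r,\frac32r)$ and proves Theorem 4. □

## B Bibliography

[1] S. Wang, Z. Yang, X.-N. Zuo, M. Milham, C. Craddock, Consortium for Reliability and Reproducibility, C. E. Priebe and J. T. Vogelstein. Optimal design for discovery science: applications in neuroimaging. Manuscript, 2016.

[2] E. W. Bridgeford et al. Eliminating accidental deviations to minimize generalization error and maximize replicability: applications in connectomics and genomics. *PLoS Computational Biology* 17(9), 2021.

[3] Z. Wang, E. Bridgeford, S. Wang, J. T. Vogelstein and B. Caffo. Statistical analysis of data repeatability measures. arXiv:2005.11911.

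[4] K. Bleakley and A. Ramdas. Extreme classification: beating chance with one training example from each class. arXiv:2609.20897, 2026.

[5] A. Kowalczyk and O. Chapelle. An analysis of the anti-learning phenomenon for the class symmetric polyhedron. *Algorithmic Learning Theory*, LNCS 3734, 2005.

[6] M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

[7] G. O. H. Katona. Graphs, vectors and inequalities in probability theory (in Hungarian). *Matematikai Lapok* 20, 1969.

[8] P. Turán. On an extremal problem in graph theory (in Hungarian). *Matematikai és Fizikai Lapok* 48, 1941.
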